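# Exact Minimum Quotient Vertex-Cuts in Unweighted Planar Graphs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic polynomial-time algorithm that finds an exactly optimal quotient vertex-cut in an unweighted planar graph. Hence the vertex expansion of a planar graph, defined as the minimum of $|C|/\min\{|A|,|B|\}$ over vertex-cuts $(A,B,C)$, is computable in polynomial time. The same holds for the sparsest vertex-cut of an unweighted planar graph. Park and Phillips solved the edge versions of these problems in 1993. For quotient vertex-cuts, Amir, Krauthgamer and Rao obtained ratio $4/3+\epsilon$ in 2003 and raised the possibility of an approximation scheme.

More generally, suppose the vertices have integer weights of total $W$, and their finite costs differ by a factor of at most $\Gamma$. Then we find a minimum quotient vertex-cut in time $n^{O(1+\log\Gamma)}W^4$. When all costs are finite and $\Gamma$ is bounded, this yields a fully polynomial approximation scheme for weights given in binary, where the exact problem is NP-hard.

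The proof has two parts. The first is a structural theorem: with uniform costs, there is an optimal cut $(A,B,C)$ such that any two vertices of the graph are joined by a path with at most four vertices of $C$. The second is an algorithm that competes with every cut of this kind, however many components its sides have.

**Keywords:** Exact algorithms, planar graph, quotient cut, sparsest cut, vertex expansion, vertex separator

## 1. INTRODUCTION

Divide-and-conquer methods on graphs look for a few vertices whose removal splits off a large part of the graph. Let $G(V,E)$ be an $n$-vertex graph in which each vertex $v$ has a positive cost $c(v)$ and a nonnegative integer weight $w(v)$. We extend $c$ and $w$ to sets by summation and put $W:=w(V)$. The graph is *unweighted* if all costs and weights equal 1.

A *vertex-cut* is a partition $(A,B,C)$ of $V$ with no edge between $A$ and $B$. Its parts may be empty. Its *quotient cost* and its *sparsity* are, respectively,

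$$\frac{c(C)}{\min\{w(A),w(B)\}+w(C)}\qquad\text{and}\qquad\frac{c(C)}{w(A\cup C)\,w(B\cup C)}.$$

In an unweighted graph the reciprocal of the quotient cost is $1+\min\{|A|,|B|\}/|C|$. A cut of minimum quotient cost therefore also minimizes $|C|/\min\{|A|,|B|\}$. We call this last minimum the *vertex expansion* of $G$.

By the separator theorem of Lipton and Tarjan [11], an unweighted planar graph has a vertex-cut of quotient cost $O(1/\sqrt n)$. A particular planar graph may have much better cuts. We show that the best one can be found in polynomial time.

### 1.1 Related work

Vertex partitioning is NP-hard in general graphs [4]. Leighton and Rao [9] approximate the minimum quotient vertex-cut within $O(\log n)$. Feige, Hajiaghayi and Lee [5] improve this to $O(\sqrt{\log n})$, and to a constant for graphs that exclude a fixed minor. Our definition of sparsity is theirs.

For *edge*-cuts in planar graphs, exact algorithms have long been known. Following the approximation algorithms of Rao [15, 16], Park and Phillips [13] found a minimum quotient edge-cut in time $\tilde O(n^2W)$. Abboud, Cohen-Addad and Klein [1] reduced the time to $\tilde O(n^{3/2}W)$, and Patel [14] gave an exact algorithm for graphs of bounded genus. Balanced edge-cuts in planar graphs admit a 2-approximation [8] and a bicriteria approximation scheme [6]. The exact planar algorithms rely on an optimal edge-cut with two connected sides, that is, on a simple cycle in the dual graph.

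Amir, Krauthgamer and Rao [2] showed that simple cycles do not suffice for vertex-cuts, and used shallow trees of cycles instead. In pseudo-polynomial time they achieve ratio $7/3+\epsilon$ for general costs and weights, and ratio $4/3+\epsilon+o(1)$ for unweighted planar graphs. They suspected that the unweighted problem has a polynomial-time approximation scheme. We know of no better published ratio, and of no earlier exact polynomial-time algorithm. On the negative side, Fukuyama [7] proved that finding a minimum balanced separator is NP-hard in vertex-weighted planar graphs.

### 1.2 Our results

We find, in deterministic polynomial time, a vertex-cut of minimum quotient cost and a vertex-cut of minimum sparsity in any unweighted planar graph (Theorem 5.1). In particular, the vertex expansion of a planar graph can be computed exactly in polynomial time. The polynomial has large degree, which we have not tried to optimize.

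For the quotient cost, the result extends to weighted graphs. Let $\Gamma$ be the ratio between the largest finite cost and the smallest cost. Vertices of infinite cost, which cannot be cut, are allowed. We find an optimal cut in time $n^{O(1+\log\Gamma)}W^4$ (Theorem 5.2). For bounded $\Gamma$ this is pseudo-polynomial, as in the theorem of Park and Phillips. It covers, for example, quotient cuts in planar hypergraphs with unit hyperedge costs. For unrestricted costs we obtain time $n^{O(1+\log W)}$, and we leave open whether pseudo-polynomial time is possible.

With weights given in binary the problem is NP-hard, even for uniform costs. For finite costs with bounded $\Gamma$ we give a fully polynomial approximation scheme (Theorem 5.4).

### 1.3 Techniques

Both sides of an optimal vertex-cut may have many components, and we do not try to simplify them. We bound instead the *depth* of the cut, which is the number of vertices of $C$ that a path may be forced to visit.

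The bound comes from splitting the graph into three parts along $C$. Suppose that no part holds more than half of the weight. Each part defines a vertex-cut, which cannot beat the optimal one. Together the parts hold all the weight, while the small side of the optimal cut holds at most half. So the three boundaries together cost about twice as much as $C$, or more.

A vertex of $C$ is paid for zero, two or three times in this sum, according to whether it touches one, two or three parts. Hence the vertices touching one part must be compensated by those touching all three. Planarity lets us choose the parts so that at most two vertices touch all three. Thus only a bounded amount of $C$ can lie inside one part, and growing balls around the vertices of $C$ turns this into a bound on the depth.

The algorithm describes a cut by *tiles*, one for each corner of each vertex of $C$. The conditions for tiles to fit together are linear equations. If the cut has bounded depth, its tiles can be merged one group at a time so that every intermediate group violates only a bounded number of equations. A dynamic program needs to remember only these violations and a few totals.

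The program may use a vertex several times and may superimpose unrelated pieces. This does no harm: every solution of the equations splits into genuine vertex-cuts, one of which is at least as good as the whole.

Several ingredients of the algorithm come from earlier work. Measuring enclosed weight with a spanning tree, and averaging over the pieces of a relaxed solution, are due to Park and Phillips [13]. Splitting into level sets appears in [2]. Decomposing a planar graph of small radius along fundamental cycles is classical [11, 17, 3]. So is dynamic programming over the right-hand sides of an integer program [12].

**Organization.** Section 2 fixes notation. Section 3 bounds the depth of an optimal cut. Section 4 gives the algorithm for cuts of bounded depth, and Section 5 derives the main results.

## 2. PRELIMINARIES

The input is a simple planar graph $G$. Costs are positive integers or $\infty$, and $W\ge1$. Running times count arithmetic operations on numbers of polynomial length.

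If two components of $G$ have positive weight, a cut with $C=\emptyset$ is optimal. Components of weight zero can be discarded. We therefore assume that $G$ is connected and $n\ge2$.

### 2.1 Plane graphs

Fix an embedding of $G$ in the sphere. A *dart* is an edge with a direction. For a dart $d$, let $e(d)$ be its edge, $\bar d$ its reverse, and $\sigma d$ the next dart clockwise with the same tail. The *corner* of $d$ is the angle between $d$ and $\sigma d$, and $f(d)$ is the face that contains this corner.

Each face is bounded by a closed *facial walk* $d_1,\dots,d_p$ with $d_{i+1}=\sigma\bar d_i$, indices taken cyclically. The corners in this face are those of $\bar d_1,\dots,\bar d_p$.

The *medial graph* $M$ is the connected plane multigraph with node set $E$ that has, for each dart $d$, an edge joining $e(d)$ to $e(\sigma d)$ across the corner of $d$. Each vertex $v$ of $G$ lies in its own face of $M$. The nodes on that face are exactly the edges incident with $v$.

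We use three standard facts.

* **(F1)** Let $\delta$ be a function on the darts of a connected plane graph with $\delta(\bar d)=-\delta(d)$. If $\delta$ sums to zero along every facial walk, then it sums to zero along every closed walk.
* **(F2)** Let $T$ be a spanning tree of a connected plane multigraph. The edges outside $T$ form a spanning tree $T^*$ of the dual. Deleting an edge from $T^*$ splits the faces into the two sides of that edge's fundamental cycle with respect to $T$.
* **(F3)** The nodes of a 2-connected graph can be ordered so that every nonempty prefix and every nonempty suffix induces a connected subgraph. An $st$-numbering [10] has this property.

### 2.2 Quotient and sparsity

We treat the two objectives together. Let $g(a,b)$ be either $\min\{a,b\}$ or $ab/W$. The *ratio* of a vertex-cut is

$$\frac{c(C)}{w(C)+g(w(A),w(B))},$$

taken to be $\infty$ if the denominator is zero. The first choice of $g$ gives the quotient cost. The second gives $W$ times the sparsity, since $w(A\cup C)\,w(B\cup C)=W\,w(C)+w(A)\,w(B)$. In both cases $g$ is symmetric, is nondecreasing and subadditive in each argument, and vanishes when an argument is zero.

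Let $\lambda$ be the minimum ratio, and call a cut *optimal* if it attains $\lambda$. We may assume $\lambda<\infty$. Since $G$ is connected, every cut of finite ratio has $C\ne\emptyset$, so $\lambda>0$.

Define the *reduced cost* $\bar c(v):=c(v)-\lambda w(v)$. Every vertex-cut satisfies

$$\bar c(C)\ \ge\ \lambda\,g(w(A),w(B)),\tag{1}$$

and a cut with $C\neq\emptyset$ is optimal exactly when equality holds. Applying (1) to $(\emptyset,V\setminus\{v\},\{v\})$ shows that $\bar c(v)\ge0$.

### 2.3 The obstacle to exactness

A vertex of $C$ is paid for once, however many components it borders. An optimal cut may therefore collect many components on each side in order to balance the weight precisely. The trees of cycles of [2] keep one side connected in the plane, and an example in [2] shows that this can lose a factor of $4/3$. Allowing $O(1/\epsilon)$ regions reduces the loss to $1+\epsilon$ [2, Proposition 3.7], but does not remove it. An exact algorithm needs a property of the optimal cut itself.

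## 3. STRUCTURAL THEOREM

We state the theorem in Section 3.1 and prove it in Section 3.2. Section 3.3 shows that its dependence on the costs is necessary.

### 3.1 Definitions and statement

The *depth* of a vertex-cut $(A,B,C)$ is the least $r$ such that every two vertices of $G$ are joined by a path containing at most $r$ vertices of $C$. The endpoints of the path are counted.

**THEOREM 3.1 (STRUCTURAL THEOREM).** *Let $G$ be a connected planar graph, and let $(A,B,C)$ be an optimal vertex-cut with $|C|$ as small as possible. Its depth is at most $4+2\lfloor\log_3\Lambda\rfloor$, where one may take*

1. *$\Lambda=2\Gamma$, if the objective is the quotient cost;*
2. *$\Lambda=1$, for either objective, if $G$ is unweighted;*
3. *$\Lambda=W$, for either objective and arbitrary costs.*

In particular, for the quotient cost with uniform costs and arbitrary weights, the depth is at most 4.

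The proof works with sets of edges. For $S\subseteq E$, let $I(S)$ be the set of vertices all of whose edges lie in $S$. Let $\partial S$ be the set of vertices with an edge in $S$ and an edge outside $S$. Then $(I(S),I(E\setminus S),\partial S)$ is a vertex-cut.

Call $S$ *light* if $w(I(S))\le w(I(E\setminus S))$, and *heavy* otherwise. Subsets of light sets are light, and complements of heavy sets are light. Consequently any two heavy sets intersect. The set $E$ is heavy. A *light tripartition* is a partition of $E$ into three light sets, some of which may be empty.

### 3.2 Proof of the structural theorem

The proof has three steps. We derive an inequality for light tripartitions, construct tripartitions for which it is strong, and then grow balls.

Fix $(A,B,C)$ as in the theorem, with $w(A)\le w(B)$. If $|C|=1$ the depth is 1, so assume $|C|\ge2$.

Partition $E$ into *bridges* as follows. Each component $H$ of $G-C$ gives a bridge, consisting of the edges with an endpoint in $H$. Each edge with both endpoints in $C$ is a bridge by itself. Call an edge set *regular* if it is a union of bridges. A regular set $S$ has $\partial S\subseteq C$. Let $E_A$ be the regular set of all edges with an endpoint in $A$.

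#### 3.2.1 An inequality for three parts

We first record two consequences of the minimality of $|C|$.

**LEMMA 3.2.** *Every $v\in C$ is adjacent to a component of $G[A]$ of positive weight, and to a component of $G[B]$ of positive weight.*

PROOF. Suppose that all components of $G[A]$ adjacent to $v$ have weight zero. Move these components and $v$ into $B$. This gives a vertex-cut with nonempty cut set $C\setminus\{v\}$. The left side of (1) has not increased and the right side has not decreased. So the new cut is optimal, contrary to the choice of $C$. The argument for $B$ is the same. $\square$

It follows that $I(E_A)=A$ and $I(E\setminus E_A)=B$. Hence $E_A$ is light.

**LEMMA 3.3.** *If $S\supseteq E_A$ is regular and light, then $\partial S=C$.*

PROOF. Put $a=w(A)$, $b=w(B)$, $a'=w(I(S))$ and $b'=w(I(E\setminus S))$. Then $a\le a'\le b'$. Also $a'+b'\ge a+b$, because $\partial S\subseteq C$.

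We claim that $g(a',b')\ge g(a,b)$. This is clear for the minimum. For the product, $(a'-a)(b'-a)\ge0$ gives $a'b'\ge a(a'+b'-a)\ge ab$.

Moreover $\bar c(\partial S)\le\bar c(C)$, and $\partial S\ne\emptyset$ because $\emptyset\ne S\ne E$. By (1), the cut defined by $S$ is optimal. The minimality of $|C|$ gives $\partial S=C$. $\square$

Let $\beta:=1$ for the quotient cost, and $\beta:=(W-w(C))/(2W)$ for the sparsity. By Lemma 3.2, $\beta>0$. For every light regular set $S$,

$$\bar c(\partial S)\ \ge\ \lambda\beta\,w(I(S)).\tag{2}$$

For the quotient cost this is (1). For the sparsity it follows from (1) and $w(I(E\setminus S))\ge(W-w(\partial S))/2\ge\beta W$.

The optimal cut satisfies (1) with equality, and $w(A)+w(B)=W-w(C)$. So, for both objectives,

$$2\,\bar c(C)\ \le\ \lambda\beta\,(W-w(C)).\tag{3}$$

For $v\in C$ define

$$\gamma(v):=\bar c(v)+\tfrac12\lambda\beta\,w(v).$$

Since $c(v)=\bar c(v)+\lambda w(v)$ is a sum of nonnegative terms, we have

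$$0<\tfrac12\beta\,c(v)\le\gamma(v)\le c(v).\tag{4}$$

**PROPOSITION 3.4.** *Let $S_1,S_2,S_3$ be a light tripartition into regular sets. Let $C_j$ be the set of vertices of $C$ incident with exactly $j$ of the three sets. Then $2\gamma(C_1)\le\gamma(C_3)$.*

PROOF. A vertex of $C_1$, $C_2$ or $C_3$ lies in zero, two or three of the sets $\partial S_i$, respectively. The sets $I(S_i)$ partition $(V\setminus C)\cup C_1$. Summing (2) over the three sets and then using (3) gives

$$2\bar c(C)-2\bar c(C_1)+\bar c(C_3)\ \ge\ \lambda\beta\,\big(W-w(C)+w(C_1)\big)\ \ge\ 2\bar c(C)+\lambda\beta\,w(C_1).$$

Hence $2\gamma(C_1)=2\bar c(C_1)+\lambda\beta\,w(C_1)\le\bar c(C_3)\le\gamma(C_3)$. $\square$

**COROLLARY 3.5.** *Every light regular set $D$ satisfies $2\gamma(C\cap I(D))\le\gamma(\partial D)$.*

PROOF. If $E_A\cup D$ is light, then $\partial(E_A\cup D)=C$ by Lemma 3.3, so $C\cap I(D)$ is empty. Otherwise the sets $D$, $E_A\setminus D$ and $E\setminus(E_A\cup D)$ form a light tripartition into regular sets. For this tripartition $C\cap I(D)\subseteq C_1$ and $C_3\subseteq\partial D$, and Proposition 3.4 applies. $\square$

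#### 3.2.2 Three parts that meet in at most two vertices

This is the only step of the proof that uses planarity.

**PROPOSITION 3.6.** *Suppose $E$ is partitioned into light classes, each inducing a connected subgraph of the medial graph $M$. Then the classes can be grouped into a light tripartition such that at most two vertices of $G$ are incident with all three parts.*

PROOF. Contract a spanning tree of each class in $M$, keeping loops and parallel edges. The result is a connected plane multigraph $Q$ whose nodes are the classes. It has at least two nodes, because $E$ is heavy.

Contraction preserves faces. So each vertex $v$ of $G$ has its own face in $Q$, and the nodes on that face are the classes incident with $v$. Call a set of nodes light if the union of its classes is light. It suffices to partition the nodes into three light sets so that at most two faces of $Q$ meet all three.

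*Case 1: there is a node $R$ such that all components of $Q-R$ are light.*

If the union of these components is light, take this union, $\{R\}$ and $\emptyset$. Assume now that the union is heavy.

Form a bipartite graph on the components of $Q-R$ and the faces of $Q$, joining each component to the faces that it meets. We claim that this graph is a forest.

Suppose it has a cycle $K_1,f_1,K_2,f_2,\dots,K_p,f_p$ with $p\ge2$. Draw an arc through each face $f_i$ from a node of $K_i$ to a node of $K_{i+1}$. Link consecutive arcs by paths inside the components. This gives a simple closed curve that avoids $R$.

The face $f_1$ is an open disc, and its arc cuts it into two halves that lie on opposite sides of the curve. Each half is bounded by the arc and by a walk in $Q$ between $K_1$ and $K_2$. Both walks must visit $R$. Thus $R$ lies in the closure of both sides of the curve without lying on the curve. This is impossible, and the claim follows.

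Root each tree of the forest that contains a component at one of its components. List the components by nondecreasing distance from their roots. Each component then shares at most one face with the earlier components, namely its parent.

Let $S_1$ be the union of the longest light prefix of the list. Let $S_2$ be the next component, and let $S_3$ consist of all remaining nodes, including $R$. The set $S_3$ is light because $S_1\cup S_2$ is heavy. At most one face meets both $S_1$ and $S_2$.

*Case 2: for every node $R$, the graph $Q-R$ has a heavy component $K(R)$.*

This component is unique, since heavy sets intersect. Ignore loops, and consider the tree in which each node of $Q$ is joined to the blocks that contain it. Direct the tree edge between a node $R$ and a block $Q'$ towards $Q'$ if $Q'-R\subseteq K(R)$, and towards $R$ otherwise.

Every node $R$ has an outgoing edge, and every orientation of a finite tree has a sink. So some block $Q_0$ is a sink. That is, $Q_0-R\subseteq K(R)$ for all $R\in Q_0$.

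Deleting the edges of $Q_0$ from $Q$ leaves one connected *branch* for each node $R$ of $Q_0$. Every path from the branch of $R$ to $Q_0-R$ passes through $R$. Hence this branch is disjoint from $K(R)$, and so it is light.

The block $Q_0$ is 2-connected or has two nodes. Order its nodes as in (F3), and order the branches accordingly. Let $S_1$ be the union of the longest light prefix, $S_2$ the next branch, and $S_3$ the union of the remaining branches. As before, all three are light. Each of them is connected or empty.

Suppose three faces met all of $S_1,S_2,S_3$. Put a new node inside each of these faces and join it to the three sets. Contracting each $S_i$ would then give a $K_{3,3}$ minor of a planar graph. So at most two faces meet all three sets. $\square$

#### 3.2.3 Growing balls

PROOF OF THEOREM 3.1. Every vertex reaches $C$ by a path whose only vertex in $C$ is the last one. It is therefore enough to join pairs of vertices of $C$. Note that two vertices incident with the same bridge are joined by a path with no internal vertex in $C$.

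Suppose some bridge $R$ is heavy. It is not contained in the light set $E_A$, so $E\setminus R$ is a light regular set containing $E_A$. By Lemma 3.3, $\partial R=C$, and the depth is at most 2. Assume from now on that all bridges are light.

Fix $v\in C$ and put $X_1:=\{v\}$. For $i\ge1$, let $D_i$ be the union of the bridges incident with a vertex of $X_i$. Let $X_{i+1}$ be the set of vertices of $C$ incident with $D_i$. Both sequences are nondecreasing, and

$$X_i\subseteq C\cap I(D_i),\qquad X_{i+1}=(C\cap I(D_i))\cup\partial D_i,$$

where the union is disjoint. By Corollary 3.5,

$$\gamma(X_{i+1})\ge3\gamma(X_i)\quad\text{whenever }D_i\text{ is light}.\tag{5}$$

Each $D_i$ is connected in $M$. Indeed, the edges at any one vertex are connected in $M$, and hence so is each bridge. The set $D_i$ contains all edges at the vertices of $X_i$, and each of its bridges contains one of those edges. For $i>1$, each vertex of $X_i$ has an edge in $D_{i-1}$. Connectivity follows by induction.

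Suppose that $D_i$ is light, so that $D_1,\dots,D_{i-1}$ are light too. We show that $3^{i-1}\le\Lambda$.

Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme values of $\gamma$ on $C$. Apply Proposition 3.6 to the partition of $E$ into $D_i$ and the remaining bridges. In the resulting tripartition, $X_i\subseteq C_1$ and $|C_3|\le2$. Inequality (5) and Proposition 3.4 give

$$3^{i-1}\gamma_{\min}\ \le\ \gamma(X_i)\ \le\ \tfrac12\gamma(C_3)\ \le\ \gamma_{\max}.$$

For the quotient cost, $\gamma_{\max}/\gamma_{\min}\le2\Gamma$ by (4). In an unweighted graph, $\gamma$ is constant on $C$. This settles the first two choices of $\Lambda$.

For the third, Lemma 3.2 gives $w(I(D_1))\ge1$. So $\gamma(X_2)\ge\bar c(\partial D_1)\ge\lambda\beta$ by (2). By (5) and (3),

$$3^{i-1}\lambda\beta\ \le\ \gamma(X_{i+1})\ \le\ \gamma(C)\ \le\ \tfrac12\lambda\beta W,$$

and hence $3^{i-1}\le W$.

Put $\rho:=2+\lfloor\log_3\Lambda\rfloor$. We have shown that $D_\rho$ is heavy for every starting vertex. Take $v,v'\in C$. Their sets $D_\rho$ intersect, and so share a bridge. This bridge is incident with a vertex of each of the two sets $X_\rho$. By induction, every vertex of $X_i$ is joined to its starting vertex by a path with at most $i$ vertices of $C$. So $v$ and $v'$ are joined by a path with at most $2\rho$ vertices of $C$. $\square$

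### 3.3 Tightness

The logarithmic terms in Theorem 3.1 are needed for the quotient cost.

**PROPOSITION 3.7.** *For every $r\ge1$ there is a planar instance with $\Gamma,W=O(100^r)$ whose minimum quotient vertex-cuts all have depth $r+1$.*

PROOF. For $0\le i\le r$, take a vertex $v_i$ of weight zero and vertices $a_i,b_i$ of infinite cost. Join $a_i$ and $b_i$ to $v_i$, and also to $v_{i-1}$ if $i\ge1$.

For $i\ge1$ put $x_i=100^{r-i}$, $c(v_i)=x_i$, $w(a_i)=2x_i$ and $w(b_i)=4x_i$. Choose $w(a_0)$, $w(b_0)$ and $c(v_0)$ so that

$$\sum_i w(a_i)=\sum_i w(b_i)=\sum_i c(v_i)=10\cdot100^r=W/2.$$

The cut that separates the $a_i$ from the $b_i$ contains every $v_i$. It has quotient cost 1 and depth $r+1$. Consider any other way to divide the $a_i$ and $b_i$ between two nonempty sides.

Suppose $a_0$ and $b_0$ are on the same side. Let $i$ be the first index such that $a_i$ or $b_i$ is on the other side. That side weighs less than $7x_i$, while $v_{i-1}$ must be cut and costs at least $100x_i$.

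Suppose instead that $a_0\in A$ and $b_0\in B$. Let $i$ be the first index with $a_i\notin A$ or $b_i\notin B$. Then $v_0,\dots,v_{i-1}$ are cut, at cost more than $W/2-1.1x_i$. The lighter side weighs less than $W/2-1.9x_i$.

In both cases the quotient cost exceeds 1. $\square$

## 4. ALGORITHM FOR CUTS OF BOUNDED DEPTH

This section applies to both objectives and places no restriction on $\Gamma$.

**THEOREM 4.1.** *Given a connected plane graph and an integer $r\ge1$, one can find in time $n^{O(r)}W^4$ a vertex-cut whose ratio is at most that of every vertex-cut of depth at most $r$.*

**Algorithm outline.** We define multisets of tiles and a notion of width for them (Section 4.1). A cut of depth $r$ yields a closed multiset of width $O(r)$ with the same ratio (Section 4.2). Dynamic programming optimizes over such multisets (Section 4.3). Finally, any closed multiset yields a vertex-cut that is no worse (Section 4.4).

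### 4.1 Tiles

A *tile* is a triple $(d,i,j)$, where $d$ is a dart whose tail has finite cost and $i,j\in\{0,1\}$. Informally, it says that the tail of $d$ is cut, that $d$ leads to side $i$, and that $\sigma d$ leads to side $j$.

Consider integer vectors with one coordinate for each pair $(d,i)$ and one for each face $f$. Write $[d,i]$ and $[f]$ for the unit vectors, and $\|\cdot\|$ for the $\ell_1$ norm. There are $O(n)$ coordinates. The *boundary* of a tile is

$$\mathrm{bd}(d,i,j):=[\sigma d,j]-[d,i]+(j-i)\,[f(d)].$$

The boundary $\mathrm{bd}(x)$ of a multiset $x$ of tiles is the sum of the boundaries of its tiles. We call $x$ *closed* if $\mathrm{bd}(x)=0$.

A multiset $x$ has *width at most $k$* if $\|\mathrm{bd}(x)\|\le k$ and, in addition, $x$ is a single tile or the sum of two nonempty multisets of width at most $k$.

Fix a dart $d_v$ leaving each vertex $v$, and a spanning tree $T_0$ of $G$ with root $v_0$. For any multiset $x$ and dart $d$, let $t_x(d)$ be the number of tiles of the form $(d,\cdot,\cdot)$. Let $p_x(d)$ be the number of the form $(d,1,\cdot)$. Put

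$$\delta_x(d):=p_x(d)-p_x(\bar d),$$

and let $\pi_x(v)$ be the sum of $\delta_x$ along the path in $T_0$ from $v_0$ to $v$. Define

$$\mathrm{cost}(x):=\sum_v c(v)\,t_x(d_v),\qquad \mathrm{wt}(x):=\sum_v w(v)\,t_x(d_v),$$

$$\mathrm{mass}(x):=\sum_v w(v)\,\pi_x(v)\ \bmod W.$$

Vertices of infinite cost have no tiles and contribute nothing to $\mathrm{cost}(x)$. All three quantities are additive in $x$.

A closed multiset $x$ has *type* $(a,b)$ if $a$ and $b$ are nonnegative integers with

$$a+b+\mathrm{wt}(x)=W\qquad\text{and}\qquad a\equiv\mathrm{mass}(x)\pmod W.$$

Its *value* for this type is $\mathrm{cost}(x)/(\mathrm{wt}(x)+g(a,b))$, or $\infty$ if the denominator is zero.

### 4.2 A cut of small depth yields a multiset of small width

**PROPOSITION 4.2.** *Let $(A,B,C)$ be a vertex-cut of finite ratio and depth at most $r$. There is a closed multiset of at most $2|E|$ tiles, of width at most $8r+5$ and of type $(w(A),w(B))$, whose value equals the ratio of the cut.*

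PROOF. For an edge $e$, put $\chi(e)=1$ if $e$ has an endpoint in $A$, and $\chi(e)=0$ otherwise. Write $\chi(d)$ for $\chi(e(d))$. Let $x$ consist of the tiles $(d,\chi(d),\chi(\sigma d))$, one for each dart $d$ with tail in $C$. Then $\mathrm{cost}(x)=c(C)$ and $\mathrm{wt}(x)=w(C)$.

*The mass.* For every dart $d$ with tail $v$ we have $\chi(d)=\mathbf 1_A(v)+p_x(d)$. If $u$ is the head of $d$, this gives $\delta_x(d)=\mathbf 1_A(u)-\mathbf 1_A(v)$. Thus $\pi_x(v)=\mathbf 1_A(v)-\mathbf 1_A(v_0)$, and $\mathrm{mass}(x)\equiv w(A)$. It remains to show that $x$ is closed and has small width.

*Boundaries of sub-multisets.* Build a connected plane multigraph $K$ as follows. Subdivide each edge $e$ of $G$ by a node, also called $e$. Put a node in each face $f$ of $G$, and join it to the node $e(d)$ for each dart $d$ of its facial walk. The faces of $K$ correspond to the corners of $G$. For a dart $d$ with tail $v$, the face at its corner is bounded by the walk

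$$v\to e(d)\to f(d)\to e(\sigma d)\to v.\tag{6}$$

Together, these walks traverse each edge of $K$ once in each direction.

Assign a vector $\varphi$ to each directed edge of $K$ by

$$\varphi(v\to e(d)):=-\mathbf 1_C(v)\,[d,\chi(d)],\qquad\varphi(e\to f):=-\chi(e)\,[f],$$

where $v$ is the tail of $d$. Reversing an edge changes the sign of $\varphi$. If $v\in C$, the sum of $\varphi$ along (6) is the boundary of the tile of $x$ at $d$. If $v\notin C$, the sum is zero, because $\chi(d)=\chi(\sigma d)$.

For a set $Y$ of corners, let $x_Y$ consist of the tiles of $x$ at those corners. Sum $\varphi$ along the walks (6) of all corners in $Y$. Edges of $K$ with $Y$ on both sides cancel. So $\mathrm{bd}(x_Y)$ is the sum of $\varphi$ along the oriented boundary of $Y$ in $K$. Taking $Y$ to be the set of all corners shows that $x$ is closed.

*The width.* Give length 1 to the vertices of $C$ and length 0 to the other vertices, and take a shortest-path tree of $G$ from any root. Each path from the root contains at most $r$ vertices of $C$.

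Subdivide the edges of this tree and extend it to a spanning tree $T$ of $K$. To do so, attach each remaining edge node to one of its endpoints. Then attach each face node, as a leaf, to an adjacent edge node.

A fundamental cycle of $T$ contains at most $2r$ vertices of $C$. It contains at most one face node, since face nodes are leaves of $T$ and no two of them are adjacent in $K$. Each edge of the cycle is incident with exactly one node that is a vertex or a face of $G$. Group the terms of the sum of $\varphi$ along the cycle by this node:

* a vertex of $C$ contributes a vector of norm at most 2;
* any other vertex contributes zero;
* a face node $f$, entered from $e$ and left towards $e'$, contributes $(\chi(e')-\chi(e))[f]$.

Hence $\|\mathrm{bd}(x_Y)\|\le4r+1$ whenever $Y$ is one side of a fundamental cycle.

By (F2), the edges outside $T$ form a spanning tree $T^*$ on the corners. Its maximum degree is at most 4. Root it at a leaf, so that each corner has at most three children. The corners of any rooted subtree form either the set of all corners or one side of a fundamental cycle. So their tiles have a boundary of norm at most $4r+1$.

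Assemble $x$ from the leaves of $T^*$ upwards. At each corner, start with its own tile, if it has one, and add the multisets of the child subtrees one at a time. Empty multisets are skipped. Before the last addition, the boundary has norm at most $3+2(4r+1)=8r+5$. After it, the norm is at most $4r+1$. So $x$ has width at most $8r+5$. $\square$

The tree $T$ depends on the unknown cut and is used only in the analysis.

### 4.3 The dynamic program

Let $k:=8r+5$. Define $\mathcal T(l,z,m,s)$ to be the least cost of a multiset of width at most $k$ that has exactly $l$ tiles, boundary $z$, mass $m$, and $\mathrm{wt}$ equal to $s$. The entry is $\infty$ if there is no such multiset. The indices range over

$$1\le l\le2|E|,\qquad\|z\|\le k,\qquad m\in\mathbb Z_W,\qquad0\le s\le W.$$

**PROPOSITION 4.3.** *The table $\mathcal T$ can be computed in time $O(n)^{2k+2}\,W^4$. A multiset attaining any finite entry can be recovered from it.*

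PROOF. The entries with $l=1$ are read off the individual tiles. For $l>1$, the definition of width and the additivity of all parameters give

$$\mathcal T(l,z,m,s)=\min\big\{\mathcal T(l_1,z_1,m_1,s_1)+\mathcal T(l_2,z_2,m_2,s_2)\big\}.$$

The minimum is over pairs of indices whose sum is $(l,z,m,s)$. Since $\mathrm{wt}$ is nonnegative, no index with $s>W$ is needed.

There are $O(n)^k$ integer vectors of norm at most $k$, so the table has $O(n)^{k+1}W^2$ entries. Each pair of entries is examined once. Storing a minimizing pair for each entry allows the multiset to be recovered. $\square$

For every finite entry with $z=0$, the indices $m$ and $s$ determine the possible types. The algorithm selects an entry and a type of least value, and recovers the multiset.

### 4.4 A closed multiset yields a vertex-cut

The selected multiset need not come from a cut. The next proposition applies to all closed multisets, whatever their width.

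**PROPOSITION 4.4.** *Let $x$ be a closed multiset of type $(a,b)$ and of finite value. In time polynomial in $n$ and the number of tiles, one can find a vertex-cut whose ratio is at most this value.*

PROOF. We omit the subscript $x$.

*Intervals.* The coordinate $[\sigma d,j]$ of $\mathrm{bd}(x)$ is zero. So $x$ has as many tiles $(d,\cdot,j)$ as tiles $(\sigma d,j,\cdot)$. Summing over $j$ gives $t(\sigma d)=t(d)$. Thus $t$ takes a common value $t(v)$ on all darts leaving $v$, and $0\le p(d)\le t(v)$ for these darts. Taking $j=1$ gives

$$p(\sigma d)-p(d)=\sum_{(d,i,j)\in x}(j-i).$$

Now let $d_1,d_2,\dots$ be the facial walk of a face $f$. Since $d_{i+1}=\sigma\bar d_i$,

$$\sum_i\delta(d_i)=\sum_i\big(p(\sigma\bar d_i)-p(\bar d_i)\big).$$

The right side is the coordinate $[f]$ of $\mathrm{bd}(x)$, which is zero. By (F1), $\pi(u)-\pi(v)=\delta(d)$ for every dart $d$ from $v$ to $u$, whether or not it lies in $T_0$. Equivalently,

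$$\pi(v)+p(d)=\pi(u)+p(\bar d).$$

So the intervals $[\pi(v),\pi(v)+t(v)]$ of adjacent vertices intersect.

*Levels.* Let $h_0:=\min_v\pi(v)$ and $h_1:=\max_v(\pi(v)+t(v))$. For each integer $h$ with $h_0<h\le h_1$, put

$$A_h:=\{v:\pi(v)\ge h\},\qquad B_h:=\{v:\pi(v)+t(v)<h\},\qquad C_h:=V\setminus(A_h\cup B_h).$$

This is a vertex-cut, because adjacent intervals intersect. Since $G$ is connected, the intervals cover $[h_0,h_1]$, and there are at most $\sum_v t(v)$ levels.

Write $a_h,b_h,s_h$ for the weights of $A_h,B_h,C_h$. A vertex $v$ lies in exactly $t(v)$ of the sets $C_h$, and in exactly $\pi(v)-h_0$ of the sets $A_h$. Therefore

$$\sum_h c(C_h)=\mathrm{cost}(x),\qquad\sum_h s_h=\mathrm{wt}(x),\qquad\sum_h a_h\equiv a\pmod W.\tag{7}$$

*Averaging.* We claim that

$$\sum_h g(a_h,b_h)\ \ge\ g(a,b).\tag{8}$$

Let $J:=\{h:b_h\ge b\}$. For $h\notin J$ we have $a_h=W-s_h-b_h>W-\mathrm{wt}(x)-b=a$. Put

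$$a':=\sum_{h\in J}a_h,\qquad b':=\sum_{h\notin J}b_h,\qquad s':=\sum_{h\notin J}s_h.$$

Since $a_h\equiv-b_h-s_h\pmod W$, the congruence in (7) says that $N:=a-a'+b'+s'$ is a multiple of $W$. If $a'<a$, then $N>0$. If $b'<b$, then $N<a+b+\mathrm{wt}(x)=W$. These cannot both hold, so $a'\ge a$ or $b'\ge b$.

In the first case, monotonicity and subadditivity give

$$\sum_{h\in J}g(a_h,b_h)\ \ge\ \sum_{h\in J}g(a_h,b)\ \ge\ g(a',b)\ \ge\ g(a,b).$$

In the second case they give

$$\sum_{h\notin J}g(a_h,b_h)\ \ge\ \sum_{h\notin J}g(a,b_h)\ \ge\ g(a,b')\ \ge\ g(a,b).$$

This proves (8).

By (7) and (8), the numerators of the ratios of the level cuts sum to $\mathrm{cost}(x)$. Their denominators sum to at least $\mathrm{wt}(x)+g(a,b)$, which is positive. So some level cut has ratio at most the value of $x$, and we output the best one. $\square$

PROOF OF THEOREM 4.1. If no cut of depth at most $r$ has finite ratio, any output will do. Otherwise, by Propositions 4.2 and 4.3, the selected multiset has value at most the ratio of every such cut. Proposition 4.4 turns it into a vertex-cut that is no worse. The running time is $n^{O(r)}W^4$. $\square$

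## 5. IMPLICATIONS AND APPLICATIONS

### 5.1 Exact vertex-cuts

**THEOREM 5.1.** *In an unweighted planar graph, a vertex-cut of minimum quotient cost and a vertex-cut of minimum sparsity can be found in deterministic polynomial time. In particular, the vertex expansion, the minimum of $|C|/\min\{|A|,|B|\}$, can be computed in polynomial time.*

PROOF. For either objective, Theorem 3.1(2) gives an optimal cut of depth at most 4. Apply Theorem 4.1 with $r=4$ and $W=n$. $\square$

**THEOREM 5.2.** *Let $G$ be a planar graph with nonnegative integer weights of total $W$, and with positive costs whose finite values differ by a factor of at most $\Gamma$. A vertex-cut of minimum quotient cost can be found in time $n^{O(1+\log\Gamma)}W^4$. For arbitrary positive costs, an optimal cut for either objective can be found in time $n^{O(1+\log W)}$.*

PROOF. Apply Theorem 4.1 with the depth bounds of Theorem 3.1(1) and Theorem 3.1(3), respectively. $\square$

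Infinite costs let us treat hypergraphs. A hypergraph is *planar* if its bipartite incidence graph is planar. The quotient of a bipartition of its nodes is the number of hyperedges meeting both parts, divided by the weight of the lighter part.

**COROLLARY 5.3.** *In a planar hypergraph with nonnegative integer node weights of total $W$, a bipartition of minimum quotient can be found in time polynomial in $W$ and the size of the hypergraph.*

PROOF. In the incidence graph, give the nodes infinite cost, and give the hyperedges cost 1 and weight 0. A vertex-cut of finite cost induces a bipartition of the nodes, and $C$ contains every hyperedge meeting both parts. Conversely, every bipartition extends to a vertex-cut in which $C$ consists of exactly these hyperedges. Apply Theorem 5.2 with $\Gamma=1$. $\square$

### 5.2 Weights given in binary

The factor $W^4$ cannot be replaced by a polynomial in $\log W$ unless $\mathrm P=\mathrm{NP}$, even for unit costs. The analogous fact for edge-cuts is in [13].

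To see this, take an instance of PARTITION with sum $W$ in which every number is less than $W/2$. Use the numbers as the leaf weights of a star whose center has weight zero. A cut with the center outside $C$ has an empty side, so its quotient cost is $|C|/w(C)>2/W$, or $\infty$ if $C$ is empty. A cut with the center and at least one leaf in $C$ also has quotient cost greater than $2/W$. Hence quotient cost $2/W$ is attained exactly when the numbers can be split evenly.

Rounding gives the best kind of guarantee that this hardness allows.

**THEOREM 5.4.** *Fix $\Gamma$. The minimum quotient vertex-cut problem has a fully polynomial approximation scheme on planar graphs with weights given in binary, provided that all costs are finite, positive and within a factor $\Gamma$ of each other.*

PROOF. Let $0<\epsilon<1$, and let $c_{\min}$ be the least cost. The cut $(\emptyset,\emptyset,V)$ shows that $\lambda\le n\Gamma c_{\min}/W$. An optimal cut costs at least $c_{\min}$, so its denominator $\Delta$ is at least $W/(n\Gamma)$.

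Put $\eta:=\epsilon W/(n^2\Gamma)$, and round each weight down to a multiple of $\eta$. No denominator increases, and the denominator of the optimal cut drops by at most $n\eta\le\epsilon\Delta$. So an optimal cut for the rounded weights has true quotient cost at most $\lambda/(1-\epsilon)$.

In units of $\eta$, the rounded weights are integers of total at most $n^2\Gamma/\epsilon$. Theorem 5.2 therefore finds such a cut in time polynomial in $n$ and $1/\epsilon$. $\square$

## 6. CONCLUDING REMARKS

The main question left open is whether time polynomial in $n$ and $W$ suffices for unrestricted costs. Proposition 3.7 shows that a constant depth bound is not available there. It gives no evidence of hardness, since the graphs in that example have treewidth two.

A one-sided variant of vertex expansion minimizes $|N(S)\setminus S|/|S|$ over nonempty sets with $|S|\le n/2$. In an unweighted planar graph with minimum quotient cost $\lambda<1$, its value lies between $\lambda$ and $\lambda/(1-\lambda)$. Since $\lambda=O(1/\sqrt n)$ by [11], Theorem 5.1 determines it within a factor $1+O(1/\sqrt n)$. We do not compute it exactly. Nor do we solve problems with a hard balance constraint, which the averaging in Proposition 4.4 does not preserve.

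Finally, our running time for unweighted graphs is $O(n^{80})$. The dynamic program considers all short boundary vectors, although only those arising from fundamental cycles are needed. It would be interesting to know how close one can come to the running time for edge-cuts.
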